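# When Are Software Constraints Learnable with Logarithmically Many Installation Attempts?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A software repository has many documented constraints and a few undocumented ones. Ben Basat, Goldstein and Segall proposed learning the latter from pass/fail installation attempts, and asked in which scenarios logarithmically many attempts suffice. We answer this question, for deterministic algorithms, on every *monotone* class of repositories. Such a class is closed under deleting constraints, unconstrained packages, and literals of clauses of length at least three. We prove that hidden constraints on any fixed number of packages are learnable with $O(\log n)$ attempts if and only if the documented constraints contain neither long implication chains nor dense networks of disjoint chains. The constraints may be arbitrary clauses, including optional dependencies. The upper bound is non-adaptive and the lower bound is adaptive. We also classify subgraph-closed classes of package graphs. For all fixed bounds on the chain length and on the number of packages in hidden constraints, $O(\log n)$ attempts suffice exactly when the class has bounded expansion, and $n^{o(1)}$ attempts suffice exactly when it is nowhere dense.

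## 1 Introduction

Package descriptors record most of what is needed to install a system, but rarely all of it. A missing dependency or conflict is often noticed only when an installation fails. Since installing and testing a system is expensive, an administrator would like to locate the omissions with few attempts.

Ben Basat, Goldstein and Segall [1] formalized this task and solved several variants with $O(\log n)$ attempts, where $n$ is the number of packages. They also found that the *documented* constraints can be an obstacle. An attempt that violates one of them fails and reveals nothing. If the documented dependencies form a path, then finding one hidden dependency non-adaptively takes $n-1$ attempts. Their algorithm for learning hidden dependencies therefore assumes that no dependency is documented, and its cost is exponential in the total number of dependencies.

This leaves open the case that motivates the model, a large body of documented constraints with a few omissions. The goal stated in [1] is to identify the scenarios with logarithmic query complexity. That work also asks about *optional dependencies*, where a package needs any one of several alternatives.

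### 1.1 Contributions

We measure the documentation by two parameters. Its *depth* is the length of its longest chain, a sequence of clauses along which a change to one package can propagate. Its *density* is the largest edge-to-vertex ratio of a graph whose edges can be realized by internally disjoint chains. Throughout, the hidden constraints mention at most $k$ packages and the algorithms are deterministic.

Our main result (Theorem 6) is that, on a monotone class, $O(\log n)$ attempts suffice for every fixed $k$ **if and only if depth and density are bounded**. When they are bounded, the attempts can be chosen in advance. Otherwise, even adaptive algorithms exceed $O(\log n)$ at $k=5$. For the binary constraints of [1], monotonicity only requires closure under deleting constraints and packages.

The tests come from a simple procedure. It visits the packages in a fixed order and gives each a random value whenever the documentation permits. We show that it yields $2^{O(kw)}\log n$ tests for *every* repository, where $w$ is a parameter of the order that we call its reach (Theorem 4). The exponent is optimal up to a constant factor (Theorem 3). Bounded depth and density give bounded reach when clauses have bounded length, and a Ramsey argument reduces long clauses to short ones.

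For optional dependencies, consider repositories with short dependency paths and incidence graphs of bounded expansion. Documented alternatives alone, or documented conflicts alone, preserve the logarithmic bound. Together they can force linearly many attempts (Corollary 1).

Finally, for repositories of bounded depth on a subgraph-closed class of package graphs, we locate two thresholds (Theorems 7 and 8). Bounded expansion is the threshold for $O(\log n)$ attempts, and nowhere denseness separates $n^{o(1)}$ from $n^{\Omega(k)}$.

## 2 Preliminaries

### 2.1 Learning Algorithms

An algorithm submits installations to an oracle and is told whether each one succeeds. An *adaptive* algorithm may use earlier answers to select a query, while a *non-adaptive* one fixes all its queries beforehand. As in [1], we count only queries. We use randomness to prove that a good fixed set of queries exists.

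### 2.2 Sparse Graphs

A *$({\le}s)$-subdivision* of a graph replaces its edges by internally disjoint paths with at most $s$ inner vertices each. A graph class has *bounded expansion* if, for each $s$, the graphs that have a $({\le}s)$-subdivision in some member of the class have bounded edge-to-vertex ratio. It is *nowhere dense* if, for each $s$, these graphs exclude some clique [18].

Given a vertex order, $\mathrm{WReach}_s[y]$ is the set of vertices $x$ that are joined to $y$ by a path of length at most $s$ on which $x$ is the earliest vertex. The *weak coloring number* $\mathrm{wcol}_s(G)$ is the minimum over all orders of $\max_y|\mathrm{WReach}_s[y]|$.

**Fact 1** ([24, 18]). *For fixed $s$, $\mathrm{wcol}_s$ is bounded on every class of bounded expansion. On a nowhere dense class it is $O(n^\eta)$ for every $\eta>0$, where $n$ is the number of vertices.*

The *splitter game* with radius $s$ and budget $\mu$ is played on an arena, initially $G$. In each round, Connector picks a vertex of the arena, and the arena is replaced by its subgraph induced by the radius-$s$ ball around that vertex. Splitter then deletes at most $\mu$ vertices. Splitter wins once the arena is empty.

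**Fact 2** ([11]). *For every nowhere dense class and every $s$ there are $\lambda,\mu$ such that Splitter wins within $\lambda$ rounds, with budget $\mu$, on every graph of the class.*

### 2.3 Canonical Colorings

A function $f$ on the pairs $i<j$ of an ordered set is *left* if $f(i,j)=f(i',j')$ holds exactly when $i=i'$. It is *right* if this holds exactly when $j=j'$.

**Fact 3** ([6]). *For every $M$ there is $M'$ such that every function on the pairs of $\{1,\dots,M'\}$ is constant, left, right or injective on the pairs of some $M$-element subset.*

## 3 Model

### 3.1 Basic Terminology

Let $P$ be a set of $n$ packages, where $n\ge2$ in all asymptotic statements. An *installation* is a map $\alpha:P\to\{0,1\}$. A *clause* is a non-empty disjunction of literals on distinct packages. For example, a dependency is $\neg p\vee q$, a conflict is $\neg p\vee\neg q$, a root defect is $\neg p$, and an optional dependency is $\neg p\vee q_1\vee\dots\vee q_s$.

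A *repository* $F$ consists of $P$ and a list of documented clauses. Its *width* is the largest length of a clause. A package is *isolated* if no documented clause mentions it. The *package graph* joins two packages if they share a clause. The *incidence graph* joins each clause to its packages.

An installation is *valid* if it satisfies $F$. A *pattern* is a set of literals on distinct packages, and an installation *matches* it if it makes all of them true. A pattern is *feasible* if some valid installation matches it. Two patterns are *incompatible* if no valid installation matches both.

**Definition 1.** A *chain* of length $L\ge0$ is a sequence $x_0,C_1,x_1,\dots,C_L,x_L$ of distinct packages and distinct clauses such that $C_i$ mentions $x_{i-1}$ and $x_i$, and each inner package $x_i$ has opposite signs in $C_i$ and $C_{i+1}$. The *depth* of $F$ is the largest length of a chain.

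The reversal of a chain, and its segment between any two of its packages, are chains. *Trimming* a chain deletes from each $C_i$ all literals except those of $x_{i-1}$ and $x_i$. This leaves implications $\ell_0\to\ell_1\to\dots\to\ell_L$, where $\ell_i$ is a literal of $x_i$.

**Definition 2.** Let $G$ be a simple graph whose vertices are packages. A *chain subdivision* of $G$ assigns to each edge $uv$ a chain from $u$ to $v$. No clause may lie on two of these chains, and an inner package may neither lie on another chain nor belong to $V(G)$. The *density* of $F$ is the largest ratio $|E(G)|/|V(G)|$ of a graph with a chain subdivision in $F$.

**Definition 3.** A *reduction* of $F$ is obtained by repeatedly deleting a clause, an isolated package, or a literal from a clause of length at least three. A class of repositories is *monotone* if it is closed under reductions. It is *tame* if its depth and density are bounded.

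Every chain of a reduction comes from a chain of $F$, so reductions increase neither depth nor density. Note that the deleted literal may be the $\neg p$ of an optional dependency.

### 3.2 Learning Objectives and Problem Definitions

The algorithm knows $F$ and $k$. There is an unknown set $H$ of clauses that together mention at most $k$ packages. An installation *succeeds* if it satisfies both $F$ and $H$. We place no bound on the number of packages that $H$ affects indirectly.

In **Full Learning**, the algorithm must determine the set of successful installations. This set determines all implied dependencies and conflicts, a largest installable set of packages, and the *defective* packages, meaning those in no successful installation. Table 1 lists our notation.

| Symbol | Meaning |
|---|---|
| $A_k(F)$ | Optimal worst-case number of adaptive queries for Full Learning |
| $N_k(F)$ | The same for non-adaptive queries, so $A_k(F)\le N_k(F)$ |
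| $h,\ d,\ r$ | Integer bounds on depth, density and width, with $h,d\ge1$ and $r\ge2$ |
| $w$ | Bound on the reach (Section 5) |

*Table 1. Notation.*

Our upper bounds use the following standard step (compare [3]). We ignore repositories with no valid installation, as they need no queries.

**Lemma 1.** *Suppose that a random valid installation matches each feasible pattern of size at most $2k$ with probability at least $\varepsilon$. Then $N_k(F)\le\lceil 2k\varepsilon^{-1}\ln(2n+1)\rceil$.*

*Proof.* There are at most $(2n+1)^{2k}$ such patterns. By a union bound, some sample of the stated size matches all of them. Suppose that $H$ and $H'$ give different sets of successful installations. Then some valid installation satisfies exactly one of them. Its restriction to the packages of $H\cup H'$ is a feasible pattern of size at most $2k$, and any test that matches this pattern distinguishes $H$ from $H'$. ∎

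## 4 Learning with Long or Dense Chains

We first show that tameness is necessary. The following adversary extends one used in [1]. It needs only hidden dependencies and conflicts, or a single root defect. It applies even if the algorithm only has to decide whether one given package is defective.

**Lemma 2.** *If $p$ is isolated in $F$, then some set of at most $A_{t+1}(F)$ valid installations matches every feasible pattern of size at most $t$ that avoids $p$.*

*Proof.* Run an optimal algorithm against $H_0=\{\neg p\}$, and let $T$ consist of its valid queries that install $p$. Suppose that no member of $T$ matches such a pattern $\rho$, and put $H_\rho=\{\neg p\vee\ell:\ell\in\rho\}$.

Under both $H_0$ and $H_\rho$, the queries with $p$ fail, and those without $p$ succeed exactly when they are valid. The algorithm thus gives the same output in both cases. However, $p$ is defective under $H_0$ and not under $H_\rho$. ∎

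**Theorem 1.** *Let $\mathcal C$ be a monotone class of unbounded depth. For all $t,m\ge1$, some $F\in\mathcal C$ has $n=t(m+1)+1$ packages and $A_{2t+1}(F)\ge m^t$.*

*Proof.* Take a chain on $n$ packages, trim it, and delete everything else. Delete $t$ of its clauses so as to leave an isolated package and $t$ disjoint paths of the form $\ell_0\to\dots\to\ell_m$.

On one path, the $m$ patterns $\{\neg\ell_{i-1},\ell_i\}$ are feasible and pairwise incompatible. Choosing one on each path gives $m^t$ feasible, pairwise incompatible patterns of size $2t$. Now apply Lemma 2. ∎

**Theorem 2.** *If $\mathcal C$ is a monotone class of bounded depth and unbounded density, then $A_5(F)/\log n$ is unbounded on $\mathcal C$.*

*Proof.* Let $h$ bound the depth. For arbitrarily large $\delta$, some member of $\mathcal C$ contains a chain subdivision of a graph $G$ with $m$ vertices and at least $\delta m$ edges. Note that $m>2\delta$. Trim all the chains. The chain of an edge $uv$ then forbids exactly one assignment to $u,v$, and the other three extend to its inner packages.

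Let $Z$ consist of $\lfloor m/4\rfloor$ vertices of least degree. At least half of the edges avoid $Z$. By averaging, we can choose a literal $\ell_v$ for each vertex $v$ so that at least a quarter of these edges $uv$ forbid $\ell_u\wedge\ell_v$. Let $E_1$ be the set of such edges, so that $|E_1|\ge\delta m/8$.

Keep or drop each edge of $E_1$ independently with probability $1/2$. The probability that some vertex set spans at least $m+2$ edges of $E_1$ but no kept edge is at most $2^m2^{-m-2}=1/4$. With probability at least $1/2$, at least half of $E_1$ is dropped. Fix an outcome in which the first event fails and the second holds. Let $F\in\mathcal C$ consist of $V(G)$ and the trimmed chains of the kept edges. It has $n\le hm^2$ packages, and those in $Z$ are isolated.

Fix $p\in Z$, and let $T$ be given by Lemma 2 with $t=4$. We count the pairs of a test in $T$ and a dropped edge $uv$ such that the test matches $\{\ell_u,\ell_v\}$.

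In a valid installation, the set $\{v:\ell_v\text{ is true}\}$ spans no kept edge. Each test is therefore in at most $m+1$ pairs.

For a dropped edge $uv$ and distinct $z,z'\in Z\setminus\{p\}$, the pattern $\{\ell_u,\ell_v,z,\neg z'\}$ is feasible, since we may make $\ell_x$ false for every other $x\in V(G)\setminus Z$. Hence the tests that match $\{\ell_u,\ell_v\}$ give distinct columns of values to the packages of $Z\setminus\{p\}$. There are at least $\log_2(|Z|-1)$ such tests. It follows that
$$A_5(F)\ge|T|\ge\frac{\delta m}{16(m+1)}\log_2(|Z|-1)\ge\frac{\delta}{96}\log_2n,$$
where the last step holds once $\delta$ is large enough that $(|Z|-1)^3\ge hm^2$. ∎

## 5 Learning with an Order on the Packages

We now introduce the parameter that controls our algorithm.

**Definition 4.** Given an order on $P$, let $W(y)$ be the set of packages $x$ for which some chain from $y$ to $x$ has $x$ as its earliest package. In particular, $y\in W(y)$. The *reach* of the order is $\max_y|W(y)|$, and the reach of $F$ is the least reach of an order.

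We start by showing that the cost can be exponential in the product of $k$ and the reach.

**Theorem 3.** *For all $t\ge1$ and $w\ge2$, some repository $F$ of reach at most $w$, consisting only of dependencies, has $A_{2t+1}(F)\ge2^{t(w-1)}$.*

*Proof.* Take a set $X$ of $w-1$ packages, and add packages $a_S,b_S$ for each $S\subseteq X$. Let $a_S$ depend on every member of $S$, and let every member of $X\setminus S$ depend on $b_S$. If $X$ comes first in the order, then $W(y)\subseteq X\cup\{y\}$ for all $y$.

The pattern $\{a_S,\neg b_S\}$ is feasible: install $a_S$, the set $S$, and all $b_T$ with $T\ne S$. It forces the installed part of $X$ to equal $S$, so these $2^{w-1}$ patterns are pairwise incompatible. Take $t$ disjoint copies and an isolated package, and apply Lemma 2. ∎

Algorithm 1 generates one test. Its output is always valid.

> **Algorithm 1.** Random installation for a repository $F$ and an order on $P$.
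> 1. Draw $\gamma\in\{0,1\}^P$ uniformly at random.
> 2. For each $x\in P$, from earliest to latest: if the values fixed so far, together with the value $\gamma(x)$ for $x$, extend to a valid installation, set $\alpha(x)=\gamma(x)$. Otherwise set $\alpha(x)=1-\gamma(x)$.
> 3. Return $\alpha$.

The analysis rests on the fact that one valid installation can be moved toward another by changes along chains. A *witness map* for a valid installation $\beta$ assigns to each clause $C$ a package $\sigma(C)$ whose literal in $C$ is true under $\beta$.

**Lemma 3.** *Let $\alpha,\beta$ be valid, let $\Delta$ be the set of packages on which they differ, let $Y\subseteq\Delta$, and let $\sigma$ be a witness map for $\beta$. There is a set $S$ with $Y\subseteq S\subseteq\Delta$ such that:*

1. *The installation that equals $\beta$ on $S$ and $\alpha$ elsewhere is valid.*
2. *Each $x\in S$ ends a chain $x_0,C_1,\dots,x_L$ that starts in $Y$, has all its packages in $S$, and satisfies $x_i=\sigma(C_i)$ for $i\ge1$.*

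*Proof.* Form a digraph on $\Delta$. Whenever the literal of $x\in\Delta$ in a clause $C$ is true under $\alpha$ and $\sigma(C)\in\Delta$, add an arc from $x$ to $\sigma(C)$ labeled $C$. Let $S$ be the set reachable from $Y$.

Each clause $C$ has a literal that is true under $\alpha$, say on the package $x$. If $x\notin S$, that literal stays true. If $x\in S$, then $\sigma(C)$ is in $S$ or outside $\Delta$. In both cases $\sigma(C)$ gets its $\beta$-value, which satisfies $C$. This proves the first claim.

For the second, take a shortest directed path $x_0,\dots,x_L$ from $Y$ to $x$, with labels $C_1,\dots,C_L$. The labels are distinct because $x_i=\sigma(C_i)$. Under $\beta$, the literal of an inner package $x_i$ is true in $C_i$ and false in $C_{i+1}$. Its two signs are thus opposite, and the path is a chain. ∎

**Lemma 4.** *Let $\rho$ be a feasible pattern, and let $U$ be the union of the sets $W(y)$ over its packages $y$. The output of Algorithm 1 matches $\rho$ with probability at least $2^{-|U|}$.*

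*Proof.* Fix a valid $\beta$ that matches $\rho$. With probability $2^{-|U|}$, $\gamma$ agrees with $\beta$ on $U$. Assume that it does, and suppose that the output $\alpha$ differs from $\beta$ on a package $y$ of $\rho$.

Apply Lemma 3 with $Y=\{y\}$, and let $x$ be the earliest package of $S$. By the second claim, $x\in W(y)$, so $\gamma(x)=\beta(x)\ne\alpha(x)$. By the first claim, some valid installation agrees with $\alpha$ before $x$ and gives $x$ the value $\gamma(x)$. The algorithm would then have set $\alpha(x)=\gamma(x)$, a contradiction. ∎

Lemmas 1 and 4 give the following bound, which needs no other assumption on the documentation.

**Theorem 4.** *Every repository $F$ of reach at most $w$ satisfies $N_k(F)\le\lceil2k\,4^{kw}\ln(2n+1)\rceil$.*

## 6 Learning when All Documented Clauses Are Short

In this section, $F$ has depth at most $h$, density at most $d$ and width at most $r$. We construct an order of bounded reach by adapting the admissibility method for graphs [5, 10] to chains. Put
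$$D=hr^2d,\qquad a=2(1+hD)^h.$$

A family of chains of positive length is *separated over $S\subseteq P$* if their ends lie in $S$, their sets of inner packages are pairwise disjoint and avoid $S$, and no two have the same pair of ends. The chains may share clauses.

**Lemma 5.** *A family separated over $S$ has at most $D|S|$ members.*

*Proof.* Two consecutive packages determine their chain, since either one of them is inner or they are its two ends. Each clause therefore lies on at most $\binom r2$ chains, and each chain shares a clause with fewer than $hr^2$ others. Greedily, we find a subfamily without shared clauses that contains at least a $1/(hr^2)$ fraction of the chains. It is a chain subdivision of a graph on $S$, so it has at most $d|S|$ members. ∎

A *fan from $v$ into $S$* is a set of chains of positive length that start at $v$, end in $S$, and pairwise share no package except $v$.

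**Lemma 6.** *Every non-empty $S\subseteq P$ contains a package whose fans into $S$ all have size at most $a$.*

*Proof.* Let $S_0=S$. Given $S_i$, choose a maximal family $\mathcal M_i$ separated over $S_i$, and obtain $S_{i+1}$ by adding its inner packages to $S_i$. By Lemma 5, $|S_i|\le(1+hD)^i|S|$.

Fix a largest fan into $S$ from each $v\in S$. For a chain $Q$ in the fan of $v$, let $Q_i$ be its segment from $v$ to the next package in $S_i$. By maximality, either some member of $\mathcal M_i$ has the same ends as $Q_i$, or an inner package of $Q_i$ lies in $S_{i+1}$. In the second case $Q_{i+1}$ is shorter than $Q_i$. All these lengths lie between $1$ and $h$, so the first case occurs for some $i<h$. Charge $Q$ to that member of $\mathcal M_i$.

The chains of a fan share only their first package, so each member is charged at most once from each of its ends. The total size of the fans is therefore at most
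$$2\sum_{i<h}D(1+hD)^i|S|\le a|S|.\qquad∎$$

**Theorem 5.** *A repository of depth at most $h$, density at most $d$ and width at most $r$ has reach at most $(1+ah)^h$. Hence $N_k(F)\le2^{O(k)}\log n$ on every tame class of bounded width.*

*Proof.* Starting from $S=P$, repeatedly remove a package given by Lemma 6, and order the packages in reverse order of removal. Every fan from a package $y$ into $\{x:x\le y\}$ then has size at most $a$.

Let $W_j(y)$ be defined as $W(y)$, but using only chains of length at most $j$. Put $w_j=\max_y|W_j(y)|$, so that $w_0=1$. A largest fan from $y$ into $\{x:x\le y\}$ contains at most $ah$ packages other than $y$. A chain witnessing $x\in W_j(y)\setminus\{y\}$ must contain one of them, say $z$, since otherwise it would enlarge the fan. Its segment from $z$ to $x$ shows that $x\in W_{j-1}(z)$.

Thus $w_j\le1+ah\,w_{j-1}$, and $w_h\le(1+ah)^h$. The second statement follows from Theorem 4. ∎

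## 7 Learning with Clauses of Any Length

Theorem 5 fails without a bound on the width. A single clause on $n$ packages has depth one and density $1/2$, but reach $n$. We show that long clauses can be shortened without losing any small feasible pattern. The main step is the next lemma, whose bound does not depend on the width.

**Lemma 7.** *For all $h,d,t$ there is $R\ge2$ such that no repository of depth at most $h$ and density at most $d$ has $R$ feasible, pairwise incompatible patterns of size at most $t$.*

*Proof.* Suppose that $\rho_1,\dots,\rho_R$ are such patterns, with $R$ sufficiently large. Choose a valid $\beta_i$ that matches $\rho_i$, and a witness map $\sigma_i$ for $\beta_i$.

*Step 1: a chain for each pair.* For $i<j$, apply Lemma 3 with $\alpha=\beta_j$, $\beta=\beta_i$ and $\sigma=\sigma_i$, letting $Y$ consist of the packages of $\rho_i$ on which the two installations differ. The resulting installation matches $\rho_i$, so it does not match $\rho_j$. Hence $S$ contains a package of $\rho_j$. We obtain a chain $Q_{ij}$ from a package of $\rho_i$ to a package of $\rho_j$ such that:

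- $\beta_i$ and $\beta_j$ differ on every package of $Q_{ij}$;
- every clause $C$ of $Q_{ij}$ is followed by $\sigma_i(C)$.

*Step 2: making the chains uniform.* By Ramsey's theorem, we may assume that all the $Q_{ij}$ have the same length. They then have at most $2h+1$ positions, alternately holding packages and clauses, and each position defines a function of $(i,j)$. Apply Fact 3 once for each position. This leaves $2M$ indices on which every position is constant, left, right or injective, where $M$ is as large as we wish in terms of $h,d,t$.

No package position is constant, since three installations cannot differ pairwise on one package. For fixed $i$, the first position takes at most $t$ values, so it is left. Likewise, the last position is right. If a clause position is constant or left, then the package $\sigma_i(C)$ in the next position is a function of $i$, so that position is left.

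Let $b$ be the last position that is constant or left. By the preceding paragraph, $b$ is a left package position and is not the last position. Let $c$ be the first right position after $b$. All positions strictly between $b$ and $c$ are injective. Write $u_i$ and $v_j$ for the entries of $Q_{ij}$ at positions $b$ and $c$.

*Step 3: making the segments disjoint.* Let $I$ be the first $M$ indices and $J$ the last $M$. Create a *slot* for each $u_i$ with $i\in I$, for each $v_j$ with $j\in J$, and for each entry of $Q_{ij}$ strictly between positions $b$ and $c$ with $(i,j)\in I\times J$. The *index sets* of these slots are $\{i\}$, $\{j\}$ and $\{i,j\}$, respectively.

Two slots *collide* if they hold the same package or clause. Slots at the same position never collide, so each slot collides with at most $2h$ others. Two slots with nested index sets lie on a common chain, so they do not collide either. Consequently, a collision involving a slot with $s$ indices involves at least $s+1$ indices in total.

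Put $q=2d+2$, and choose $q$ indices from $I$ and $q^2$ indices from $J$ uniformly at random. For $s\in\{1,2\}$, there are $O(M^s)$ collisions that involve a slot with $s$ indices. Each has all of its indices chosen with probability $O(M^{-s-1})$. The implied constants depend only on $h$ and $d$. For large $M$, some choice therefore contains no collision. For this choice, the segments from $u_i$ to $v_j$ intersect only in their common ends.

*Step 4: a dense subdivision.* If the $v_j$ are packages, these segments contain a chain subdivision of $K_{q,q}$, whose edge-to-vertex ratio is $q/2>d$.

If the $v_j$ are clauses, assign a different chosen $j$ to each pair $\{i,i'\}$ of chosen indices from $I$. Follow the segment from $u_i$ to $v_j$, and then go backward along the segment from $u_{i'}$ to $v_j$. The result is a chain, because every inner package keeps its two neighboring clauses. These chains form a chain subdivision of $K_q$, whose ratio is $(q-1)/2>d$. Both cases contradict the bound on the density. ∎

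**Lemma 8.** *Let $F$ have depth at most $h$ and density at most $d$, and let $R$ be as in Lemma 7. Some reduction $F'$ on the same packages has width at most $R$ and the same feasible patterns of size at most $t$. Moreover, every valid installation of $F'$ is valid for $F$.*

*Proof.* Delete literals from clauses of length at least three for as long as this is possible without making a feasible pattern of size at most $t$ infeasible. Call the result $F'$. Deleting literals can only shrink the set of valid installations.

Let $C$ be a clause of $F'$ of length at least three. For each literal $\ell$ of $C$, deleting $\ell$ would destroy some feasible pattern $\rho_\ell$ of size at most $t$. Thus, in every valid installation of $F'$ that matches $\rho_\ell$, the only true literal of $C$ is $\ell$. The patterns $\rho_\ell$ are therefore pairwise incompatible in $F'$. Lemma 7 applies to $F'$ and gives $|C|<R$. ∎

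We can now prove our main result.

**Theorem 6.** *For a monotone class $\mathcal C$ of repositories, the following are equivalent.*

1. *$\mathcal C$ has bounded depth and bounded density.*
2. *For every $t$ there is $\varepsilon>0$ such that every satisfiable $F\in\mathcal C$ has a distribution on valid installations that matches each feasible pattern of size at most $t$ with probability at least $\varepsilon$.*
3. *For every $k$, $N_k(F)=O(\log n)$ on $\mathcal C$.*
4. *$A_5(F)=O(\log n)$ on $\mathcal C$.*

*The implications $1\Rightarrow2\Rightarrow3\Rightarrow4$ do not require monotonicity.*

*Proof.* Assume 1, and take $F'$ from Lemma 8. By Theorem 5, it has an order whose reach $w$ is bounded in terms of $h,d,t$. By Lemma 4, running Algorithm 1 on $F'$ gives 2 with $\varepsilon=2^{-tw}$. Lemma 1 gives $2\Rightarrow3$, and $3\Rightarrow4$ is immediate. If 1 fails, then 4 fails by Theorem 1 with $t=2$ or by Theorem 2. ∎

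We apply this to optional dependencies. A *dependency path* follows arcs that lead from a package to any of its prerequisites or alternatives.

**Corollary 1.** *Consider repositories made of dependencies, optional dependencies, conflicts and root defects. Assume that their incidence graphs lie in a class of bounded expansion and that their dependency paths have length at most a constant $L$.*

1. *On those with no documented conflicts, and on those with no documented optional dependencies, $N_k(F)=O(\log n)$ for every $k$. The number of alternatives may be unbounded.*
2. *If both kinds are documented, then $A_4(F)\ge n/2-1$ is possible, even with $L=1$ and a planar incidence graph.*

*Proof.* A step of a chain follows a dependency arc forward, follows one backward, crosses a conflict, or moves between two alternatives of one clause. By the sign condition, a chain with no step of the last kind consists of forward steps, at most one conflict, and then backward steps. A chain with no conflict consists of backward steps, at most one move between alternatives, and then forward steps. In both cases the depth is at most $h=2L+1$. A chain subdivision is then a $({\le}2h-1)$-subdivision in the incidence graph, so the density is bounded too. Theorem 6 gives the first claim.

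For the second, take an isolated package, the clauses $\neg g\vee a_i\vee b_i$ for $1\le i\le m$, and the conflicts $\neg b_i\vee\neg a_{i+1}$ for $1\le i<m$. Apart from $g$ and the isolated package, the incidence graph is a path, so it is planar. The pattern $\{g,a_i,b_i\}$ is feasible, and it forces $a_j$ to be installed exactly for $j\le i$ and $b_j$ exactly for $j\ge i$. These $m$ patterns are pairwise incompatible, and $n=2m+2$. Now apply Lemma 2. ∎

## 8 Learning on Sparse Package Graphs

We next consider what happens beyond the logarithmic range. For a graph class $\mathcal G$, let $\mathcal G_h$ be the class of repositories of depth at most $h$ whose package graph is in $\mathcal G$. Again we begin with the lower bounds.

**Theorem 7.** *Let $\mathcal G$ be closed under subgraphs.*

1. *If $\mathcal G$ does not have bounded expansion, then $A_5(F)/\log n$ is unbounded on $\mathcal G_h$ for some $h$.*
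2. *If $\mathcal G$ is not nowhere dense, then there is $h$ such that, for each fixed $t$, $\mathcal G_h$ has arbitrarily large members with $A_{2t+1}(F)=\Omega(n^{t/2})$.*

*Proof.* Given a $({\le}s)$-subdivision of a bipartite graph, direct every subdividing path from the first side to the second and read the arcs as dependencies. The resulting repository has depth at most $h=s+1$.

In the first case, for some $s$, the class $\mathcal G$ contains $({\le}s)$-subdivisions of graphs with unbounded edge-to-vertex ratio. We may take these graphs to be bipartite, at the cost of half of their edges. The corresponding repositories and their reductions lie in $\mathcal G_h$, and Theorem 2 applies to them.

In the second case, for some $s$, the class $\mathcal G$ contains a $({\le}s)$-subdivision of every graph. Use an isolated vertex and $t$ disjoint copies of the graph with edges $a_ib_j$ for distinct $i,j\le m$. Then $n=O(m^2)$. In each copy, the $m$ patterns $\{a_i,\neg b_i\}$ are feasible. They are pairwise incompatible, since $a_j$ forces $b_i$ for $i\ne j$. Lemma 2 gives $A_{2t+1}(F)\ge m^t$. ∎

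On a nowhere dense class, Fact 1 bounds the reach only by $n^{o(1)}$, and Theorem 4 is exponential in the reach. We therefore use a *random* order, under which any few given packages have constant-size sets $W(y)$ with probability $n^{-o(1)}$. It is built from the following decomposition.

**Lemma 9.** *Let $s=2ht$, suppose that $\mathrm{wcol}_{s+h}(G)\le z$, and put $\theta=1/(e(z+1)(s+1))$. There is a random family of disjoint vertex sets, called clusters, each contained in a radius-$s$ ball of $G$, with the following property. For every set $Y$ of at most $t$ vertices, with probability at least $\theta^{|Y|}$, the radius-$h$ ball around each $y\in Y$ lies within one cluster.*

*Proof.* Fix an order that attains $\mathrm{wcol}_{s+h}(G)$. Independently, each vertex $v$ becomes a *center* with probability $1/(z+1)$ and draws a uniform radius from $\{0,\dots,s\}$. The *region* of a center $v$ is the ball of that radius around $v$ in $G_{\ge v}$, the subgraph induced by $v$ and the later vertices. Its cluster is its region minus the regions of the earlier centers.

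Given $Y$, we prescribe a favorable outcome. Initially, all the radius-$h$ balls around members of $Y$ are *unhandled*. Let $v$ be the earliest vertex in any unhandled ball. Each unhandled ball lies in $G_{\ge v}$ and induces a graph of diameter at most $2h$. Hence, for each such ball, at most $2h$ radii make the region of $v$ meet it without containing it. Since $s+1>2ht$, some radius does this to no unhandled ball. Prescribe $v$ as a center with that radius, and mark the unhandled balls in its region as handled. At least one ball is marked. Repeating this prescribes at most $|Y|$ centers, in increasing order.

Consider the event that these prescriptions hold and that no other vertex of $\bigcup_{y\in Y}\mathrm{WReach}_{s+h}[y]$ is a center. Its probability is at least
$$\big((z+1)(s+1)\big)^{-|Y|}\Big(1-\frac1{z+1}\Big)^{z|Y|}\ge\theta^{|Y|}.$$

Under this event, let the ball $B$ around $y$ be handled by $v$, and suppose that the region of a center $x<v$ meets $B$. All vertices of $B$ come after $x$, so $x\in\mathrm{WReach}_{s+h}[y]$. Then $x$ was prescribed before $v$ and would already have handled $B$, a contradiction. Hence $B$ lies in the cluster of $v$. ∎

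**Theorem 8.** *Fix $h$ and a graph class $\mathcal G$.*

1. *If $\mathcal G$ has bounded expansion, then $N_k(F)\le2^{O(k)}\log n$ on $\mathcal G_h$.*
2. *If $\mathcal G$ is nowhere dense, then $N_k(F)=O(n^\eta)$ on $\mathcal G_h$ for all fixed $k$ and $\eta>0$.*

*Proof.* The packages of a chain form a path in the package graph $G$, so the reach is at most $\mathrm{wcol}_h(G)$. The first claim follows from Fact 1 and Theorem 4.

For the second, let $t=2k$, $s=2ht$ and $z=\mathrm{wcol}_{s+h}(G)$. Take $\lambda,\mu$ from Fact 2 and $\theta$ from Lemma 9. We maintain disjoint *active sets*. Each is contained in the arena of its own play of the splitter game, in which Splitter follows a winning strategy. Initially the only active set is $P$, with arena $G$.

In round $j=1,\dots,\lambda$, apply Lemma 9 independently to $G[U]$ for each active set $U$. This is possible because passing to a subgraph does not increase weak coloring numbers. Packages of $U$ that lie in no cluster receive *level* $\infty$. Each cluster $X$ lies in a radius-$s$ ball of the arena of $U$. In a separate copy of the play, let Connector pick the center of that ball. The packages of $X$ that Splitter deletes receive level $j$, and the rest of $X$ is an active set for the next round. After $\lambda$ rounds, every package has a level. Order $P$ by level, breaking ties arbitrarily, and run Algorithm 1.

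Let $Y$ be the set of packages of a feasible pattern of size at most $t$. By Lemma 9, with probability at least $\theta^{t\lambda}$ the following holds in every round: whenever $y\in Y$ lies in an active set $U$, its radius-$h$ ball in $G[U]$ lies within one cluster. Assume this event. In particular, every $y\in Y$ has a finite level.

Let $y\in Y$, and let $x\in W(y)$ have level $j$. There is a path of length at most $h$ from $y$ to $x$ whose vertices all have level at least $j$. We claim that it lies in the cluster of $y$ in each round $i\le j$. Indeed, it lies in the first active set. If it lies in the active set of $y$ in round $i$, then the assumed event places it in the cluster of $y$. If $i<j$, none of its vertices receives level $i$, so it lies in the next active set.

Thus $x$ is one of the at most $\mu$ packages that receive level $j$ in the cluster of $y$. It follows that $|W(y)|\le\lambda\mu$. By Lemma 4, the pattern is matched with overall probability at least $\theta^{t\lambda}2^{-t\lambda\mu}$. Here $t,s,\lambda,\mu$ are constants, and $z=n^{o(1)}$ by Fact 1. Lemma 1 completes the proof. ∎

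For example, planar graphs satisfy $\mathrm{wcol}_h=O(h^3)$ [12]. A repository of depth $h$ with a planar package graph is therefore learnable with $2^{O(kh^3)}\log n$ attempts.

## 9 Related Work

The model, the use of cover-free families, and linear lower bounds for a documented path are due to [1]. Without documented constraints, our tests are the classical universal sets [15], whose use in learning was studied by Damaschke [3]. Theory revision [9] also corrects a known formula with few queries, but it relies on equivalence queries as well.

In interaction testing, a set of valid tests that matches all small feasible patterns is called a constrained covering array. Such arrays have been constructed with SAT solvers [2] and studied under forbidden pairs of values [4, 20]. Our upper and lower bounds are all proved through such sets of tests, so they also characterize the monotone classes of formulas that have logarithmic-size arrays at every fixed strength. Algorithm 1 is the familiar random-polarity heuristic, and it resembles the procedure of Paturi, Pudlák and Zane [19]. Chains are a vertex-disjoint form of the resolution paths of Van Gelder [22] and of Slivovsky and Szeider [21]. The idea that changes of value propagate along such paths underlies their work as well.

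The closest structural results concern other quantities. Esperet, Harms and Kupavskii [7] showed that a monotone graph class has constant-size small-distance sketches exactly when it has bounded expansion. For posets of bounded height, Joret, Micek and Wiechert [14] bounded the dimension under bounded expansion, and Witkowski [23] proved the converse. Joret, Micek, Ossona de Mendez and Wiechert [13] gave the corresponding characterization of nowhere denseness. Theorem 2 shares with [7, 23] the idea that a typical subgraph of a dense graph is hard. These results concern relations between pairs of vertices, whereas each of our tests must satisfy all the clauses of a formula at once.

Section 6 follows the admissibility arguments of [5, 10], of which a directed version appears in [16]. Lemma 7 is similar in spirit to the co-matching bounds for sparse graphs in [8], although it does not assume a sparse incidence graph. Lemma 9 is a variant of random ball carving [17].

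## 10 Discussion

We characterized the monotone classes of repositories on which hidden constraints over any fixed number of packages can be learned with logarithmically many attempts. On these classes, adaptivity does not change whether such a bound exists. Table 2 summarizes the results.

| Documented constraints | Query complexity | Theorem |
|---|---|---|
| Any repository of reach $w$ | $N_k\le2^{O(kw)}\log n$, with optimal order of the exponent | 3, 4 |
| Tame class of bounded width | $N_k\le2^{O(k)}\log n$ | 5 |
| Tame class of any width | $N_k=O(\log n)$ for fixed $k$ | 6 |
| Monotone class of unbounded density | $A_5\ne O(\log n)$ | 1, 2 |
| Monotone class of unbounded depth | $A_{2t+1}=\Omega(n^t)$ for fixed $t$ | 1 |
| Bounded depth, nowhere dense package graphs | $N_k\le n^{o(1)}$ for fixed $k$ | 8 |
| $\mathcal G_h$ for some $h$, with $\mathcal G$ subgraph-closed and not nowhere dense | $A_{2t+1}=\Omega(n^{t/2})$ for fixed $t$ | 7 |

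*Table 2. Summary of the results. The lower bounds hold for infinitely many members of the class.*

Several questions remain. For unbounded width, our dependence on $k$ comes from Ramsey's theorem, and we do not know whether $2^{O(k)}$ suffices on every tame class. The lower bounds are for deterministic algorithms, and randomized algorithms that may err could have a different threshold. We have also not optimized running time. Given the order, one test takes $n$ satisfiability checks, but shortening clauses and decoding the answers may use exhaustive search.

Finally, the necessity of tameness depends on monotonicity. A long chain of mutual dependencies behaves like a single package, and it becomes hard only when some of its clauses are dropped. A structural description for classes with weaker closure properties remains open.
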